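# Acyclic Traffic Networks Share a Sharp Speed Limit on Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navigation systems let drivers revise their routes as quickly as traffic moves, and the resulting feedback can oscillate. We ask how fast drivers may safely imitate one another. We work in the model of Bianchin and Pasqualetti, on acyclic single-commodity networks with increasing outflow and latency functions. The answer involves the imitation rate $\eta$, the largest response time $T$ of a path, and the largest sensitivity $S$ of a path latency to relative changes of flow. We prove that a trajectory converges to a Nash equilibrium whenever $\eta ST<1$ on a compact range of flows in which it eventually operates. When capacities are unbounded, this yields global convergence. The constant $1$ cannot be increased, even locally. For interior equilibria whose path preferences are memoryless, the optimal constant for local stability is instead $\pi/2$. Consequently, two equilibria of one network can agree on every link although only one of them is stable.

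## I. INTRODUCTION

A route recommendation changes the flow on a distant road only after vehicles have had time to reach it. Drivers who react to current travel times may therefore overcorrect. Bianchin and Pasqualetti [1] describe this feedback by coupling a dynamic flow network with the replicator equation. They give a sufficient condition for convergence, which asks for steep latencies and an imitation rate in a window $[\eta_1,\eta_2]$ with $\eta_1>0$. They also observe oscillations at high rates.

In their model imitation acts on whole paths, whereas junctions split traffic using only the demanded flows on links. The state thus contains information that no junction sees, namely how successive turns are correlated in the drivers' preferences. This suggests the question studied here: *what is the largest imitation rate that is safe on networks of every size, and does it depend on these hidden correlations?*

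*Related Work.* Como et al. [2] study acyclic flow networks with perturbed best responses, and Como and Maggistro [3] add cycles and tolls. Their trajectories approach a neighborhood of a perturbed equilibrium, and the neighborhood shrinks as the update rate tends to zero. Garjani et al. [4] obtain explicit stability conditions without separating timescales, for logit dynamics on parallel links. Toso et al. [5] analyze delayed information on two routes.

With instantaneous traffic, Fischer and Vöcking [6] bound the tolerable age of information using latency slopes and path lengths. Relative slopes, similar to our sensitivities, appear in [7].

In Internet congestion control, size-independent bounds on gain times delay, including the constant $\pi/2$, go back to Johari and Tan [8] and Vinnicombe [9]. Kelly and Voice [10] treat multipath routing. Those results use the fact that the forward and return delays at each link of a route add up to one round-trip time. This symmetry is absent here: travel times are reported instantly, and vehicles are redistributed at every junction. We know of no earlier optimal bound on the imitation rate for the model of [1].

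*Contribution.* We prove three results for acyclic networks with increasing, continuously differentiable link functions.

1. A trajectory that operates in a range where $\eta ST<1$ converges to a Nash equilibrium (Theorem IV.1). There is no lower threshold on the imitation rate or on the steepness of latencies.
2. For every $\kappa>1$, convergence fails on some network with $\eta ST=\kappa$ (Theorem V.1).
3. Interior memoryless equilibria are locally stable for $\eta ST<\pi/2$, and this constant is also optimal (Theorem VI.1).

Both constants are optimal over the class of networks. An individual network may tolerate faster imitation.

*Organization.* Section II recalls the model, and Section III describes its equilibria. Sections IV, V and VI prove the three results. Section VII concludes.

*Notation.* We write $\imath=\sqrt{-1}$ and $r_+=\max\{r,0\}$. For nonnegative vectors of equal mass, $\mathrm{KL}(y\|y')=\sum_p y_p\log(y_p/y_p')\in[0,\infty]$.

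## II. MODEL OF TRAFFIC NETWORK

### A. Traffic flows and path selection

Let $\mathcal G=(\mathcal V,\mathcal L)$ be a finite acyclic digraph with origin $o$, destination $d$ and inflow $\lambda>0$. Parallel links are allowed. Link $i$ runs from $o_i$ to $d_i$. Every link belongs to a path in the set $\mathcal P$ of all paths from $o$ to $d$.

Link $i$ has density $x_i\ge0$, outflow $f_i(x_i)$ and latency $\ell_i(x_i)$. The following assumption holds throughout.

**Assumption 1.** The functions $f_i,\ell_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ are continuously differentiable with positive derivatives, and $f_i(0)=0$. □

The capacity of link $i$ is $C_i=\sup f_i\in(0,\infty]$. On $[0,C_i)$ define $\varphi_i=f_i^{-1}$ and $c_i=\ell_i\circ\varphi_i$. Thus $c_i$ is the latency as a function of flow.

The demanded path flows lie in $\Delta=\{y\in\mathbb R_{\ge0}^{\mathcal P}:\sum_p y_p=\lambda\}$. The demanded link flows are $z_i=\sum_{p\ni i}y_p$. The demanded and actual flows into a node $v\ne o$ are
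$$Z_v=\sum_{j:d_j=v}z_j,\qquad F_v=\sum_{j:d_j=v}f_j(x_j),$$
and $Z_o=F_o=\lambda$. With $\ell_p(x)=\sum_{i\in p}\ell_i(x_i)$ and $\bar\ell=\lambda^{-1}\sum_p y_p\ell_p(x)$, the model of [1] is
$$\dot x_i=\frac{z_i}{Z_{o_i}}F_{o_i}-f_i(x_i),\qquad \dot y_p=\eta\,y_p\big(\bar\ell-\ell_p(x)\big).\tag{1}$$

By a *trajectory* we mean a solution with $x(0)\ge0$ and $y(0)\in\operatorname{int}\Delta$. Total density grows at most linearly, so trajectories exist for all $t\geq 0$ and $y(t)$ stays interior.

### B. Response time and sensitivity

**Definition II.1 (*Operating range*).** A *range* is a product $J$ of nondegenerate compact intervals $J_i\subset[0,C_i)$. A trajectory *operates in* $J$ if $f(x(t))\in J$ and $z(t)\in J$ for all large $t$. The response time and sensitivity of link $i$ on $J$ are
$$\tau_i=\max_{w\in J_i}\varphi_i'(w),\qquad s_i=\sup_{a,b\in J_i,\ a<b}\ b\,\frac{c_i(b)-c_i(a)}{b-a}.\tag{2}$$
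We set $T_J=\max_{p}\sum_{i\in p}\tau_i$ and $S_J=\max_p\sum_{i\in p}s_i$. □

For a linear outflow function, $\tau_i$ is the mean time spent on the link. Reducing the flow by a fraction $r$ within $J_i$ reduces the latency by at most $rs_i$. As $J$ shrinks to a point $z^*$, the quantities (2) tend to
$$\tau_i=\varphi_i'(z_i^*),\qquad s_i=z_i^*c_i'(z_i^*).\tag{3}$$
We denote the corresponding maxima over paths by $T_*$ and $S_*$.

**Lemma II.2 (*A range for all trajectories*).** If all capacities are infinite, every trajectory operates in $J^\infty=[0,(|\mathcal P|+1)\lambda]^{\mathcal L}$. □

*Proof.* Since $\dot x_i\le F_{o_i}-f_i(x_i)$, we have $\limsup f_i(x_i)\le\limsup F_{o_i}$. By induction in topological order, $\limsup F_v$ is at most $\lambda$ times the number of paths from $o$ to $v$. Also $z_i\le\lambda$. ∎

Capacities are infinite, in particular, under the strong monotonicity required in [1, Assumption 1].

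## III. PROPERTIES OF THE EQUILIBRIUM POINTS

### A. Nash equilibria and limits of trajectories

A vector $y^*\in\Delta$ with $z_i^*<C_i$ for all $i$ is a *Nash equilibrium* if every path in its support has minimal latency at $x^*=\varphi(z^*)$. Because the $c_i$ are strictly increasing, all Nash equilibria have the same link flows [11]. Their path flows can differ, so the uniqueness statement in [1] should be read as one about link flows.

**Definition III.1 (*Memoryless preferences*).** A vector $y\in\operatorname{int}\Delta$ is *memoryless* if $y_p=\lambda\prod_{i\in p}z_i/Z_{o_i}$ for all $p$. □

This means that a path drawn from $y/\lambda$ is a Markov chain on the nodes. Equivalently, $y_p$ is proportional to a product of positive link weights. The uniform vector has this form, and (1) preserves it. Each positive vector of demanded link flows has exactly one memoryless decomposition, which is the one of maximum entropy [12].

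The next statement uses relative entropy to handle nonunique path flows, as is done for instantaneous traffic in [13].

**Proposition III.2 (*Limits are Nash equilibria*).** If $x(t)$ converges along a trajectory, then $y(t)$ converges to a Nash equilibrium $y'$ and $x(t)\to\varphi(z')$. Moreover, every Nash equilibrium $y^*$ satisfies $\mathrm{KL}(y^*\|y')\le\mathrm{KL}(y^*\|y(0))$. □

*Proof.* The functions $f_i-z_i$ are uniformly continuous in time, and
$$\dot x_i=z_i-f_i+\frac{z_i}{Z_{o_i}}\sum_{j:d_j=o_i}(f_j-z_j).$$
If the last sum tends to zero, then $\int_t^{t+r}(z_i-f_i)\to0$ for every $r>0$, and hence $z_i-f_i\to0$. By induction this holds on every link.

We also have $\frac{d}{dt}\log(y_p/y_{p'})=\eta(\ell_{p'}-\ell_p)$. Paths whose limiting latency is not minimal therefore vanish, and every limit point $y'$ of $y(t)$ is a Nash equilibrium.

Since $y^*$ and $y'$ have equal link flows, the derivative of $\mathrm{KL}(y^*\|y(t))-\mathrm{KL}(y'\|y(t))$ is $\eta\sum_p(y_p^*-y_p')\ell_p(x)=0$. Passing to the limit along times at which $y(t)\to y'$ gives
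$$\mathrm{KL}(y^*\|y')=\mathrm{KL}(y^*\|y(0))-\mathrm{KL}(y'\|y(0)).$$
This proves the inequality. Applied to two limit points in both orders, it gives $\mathrm{KL}(y''\|y')=-\mathrm{KL}(y'\|y'')$. Hence $y'=y''$. ∎

### B. Linearization

Let $y^*$ be an interior Nash equilibrium, and take $\tau_i,s_i$ from (3). Let $\mathbb P$ and $\mathbb E$ refer to a random path $p$ with law $y^*/\lambda$. Put $\pi_i=z_i^*/\lambda$ and $\beta_j=z_j^*/Z^*_{d_j}$.

We use the relative perturbations $u_i=\delta f_i/z_i^*$, $a_i=\delta z_i/z_i^*$ and $h(p)=\delta y_p/y_p^*$. Then $\mathbb Eh=0$ and $a_i=\mathbb E[h\mid i\in p]$. With $\chi_u(p)=\sum_{i\in p}s_iu_i$, the replicator equation linearizes to $\dot h=-\eta(\chi_u-\mathbb E\chi_u)$. The link variables therefore obey the closed system
$$\tau_i\dot u_i=a_i-u_i+\sum_{j:d_j=o_i}\beta_j(u_j-a_j),\qquad \dot a=-\eta Ku,\tag{4}$$
where $K_{ij}=s_j\big(\mathbb P(j\in p\mid i\in p)-\pi_j\big)$.

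Writing $\varepsilon=u-a$, an eigenvector of (4) with eigenvalue $\nu$ is a nonzero solution of
$$(1+\nu\tau_i)\varepsilon_i=\sum_{j:d_j=o_i}\beta_j\varepsilon_j-\nu\tau_ia_i,\qquad \nu a=-\eta Ku.\tag{5}$$
If $\nu\ne0$, the function
$$h=-\frac\eta\nu(\chi_u-\mathbb E\chi_u)\tag{6}$$
satisfies $\mathbb E[h\mid i\in p]=a_i$. Thus $\nu$ is also an eigenvalue of the Jacobian of (1).

Equations (5) still make sense when some $\tau_i$ or $s_i$ vanish. They also make sense when $y^*$ is on the boundary of $\Delta$, provided all $z_i^*>0$.

**Lemma III.3 (*Persistence of unstable modes*).** Fix the graph and $z^*>0$. If (5) has a nonzero solution with $\operatorname{Re}\nu>0$, then it has one for all nearby $(\eta,\tau,s,y^*)$ with $\tau,s\ge0$ and the same link flows. □

*Proof.* Solving the first equation in topological order gives $u=G(\nu)a$. The matrix $G$ is analytic and bounded on $\operatorname{Re}\nu>0$, and it is jointly continuous in $(\nu,\tau)$. Nonzero solutions correspond to zeros of $\det(\nu I+\eta KG(\nu))$. This function is nonzero for large real $\nu$, so its zeros are isolated. They persist by Rouché's theorem. ∎

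## IV. CONVERGENCE BELOW THE SPEED LIMIT

**Theorem IV.1 (*Convergence of the interconnected system*).** Let $J$ be a range with
$$\eta\,S_JT_J<1.$$
Then every trajectory that operates in $J$ converges to $(\varphi(z^*),y^*)$ for some Nash equilibrium $y^*$. In particular, if all capacities are infinite and $\eta S_{J^\infty}T_{J^\infty}<1$, every trajectory converges. □

In this section $\tau_i,s_i$ are given by (2), and we omit the subscript $J$. The proof compares actual and demanded flows through a convex penalty that relaxes as one moves downstream. For $\theta>0$ let
$$\psi(\theta,\varepsilon)=\frac{\varepsilon^2}{\theta+\varepsilon_+},\qquad \psi(0,0)=0.$$
This is the perspective of the convex $C^2$ function $\varepsilon^2/(1+\varepsilon_+)$. It is therefore jointly convex and homogeneous of degree one.

Let $T\theta_v$ be the largest sum of the $\tau_i$ along a path from $o$ to $v$. Let $W_v$ be the largest sum of the $s_i$ along a path from $v$ to $d$. Then $0\le\theta_v\le1$, $0\le W_v\le S$, and
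$$\theta_{d_i}-\theta_{o_i}\ge\tau_i/T,\qquad W_{o_i}-W_{d_i}\ge s_i.\tag{7}$$
Put $\varepsilon_i=f_i(x_i)/z_i-1\ge-1$, and define
$$E_i=\int_{z_i}^{f_i(x_i)}\varphi_i'(w)\,\psi_\varepsilon\Big(\theta_{d_i},\frac w{z_i}-1\Big)dw,\qquad D_i=z_i\psi(\theta_{d_i},\varepsilon_i),$$
$$E=\sum_iW_{o_i}E_i,\qquad D=\sum_is_iD_i,\qquad \mathcal I=\sum_p\frac{\dot y_p^2}{y_p}.$$
Subscripts on $\psi$ denote partial derivatives. Each $E_i$ is nonnegative and vanishes only when $f_i(x_i)=z_i$.

By the Cauchy–Schwarz inequality, $\dot z_i^2/z_i\le\sum_{p\ni i}\dot y_p^2/y_p$. Consequently
$$\sum_i\tau_i\frac{\dot z_i^2}{z_i}\le T\mathcal I,\qquad \sum_is_i\frac{\dot z_i^2}{z_i}\le S\mathcal I.\tag{8}$$

**Lemma IV.2 (*Dissipation of the flow mismatch*).** Whenever $f(x),z\in J$, we have $\dot E\le-D+ST^2\mathcal I$. □

*Proof.* For $0<\theta\le1$ and $\varepsilon\ge-1$, put $\xi=\varepsilon/(\theta+\varepsilon_+)$. Differentiation gives $\psi_\theta=-\xi^2$ and
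$$(1+\varepsilon)\psi_\varepsilon-\psi=\begin{cases}\xi(2+\varepsilon),&\varepsilon\le0,\\ \xi\big(2-(1-\theta)\xi\big),&\varepsilon\ge0.\end{cases}\tag{9}$$
Since $0\le\xi<1$ in the second case, the modulus of (9) is always at most $2|\xi|$.

Fix a link $i$, and evaluate at $(\theta,\varepsilon)=(\theta_{d_i},\varepsilon_i)$. Then $\partial E_i/\partial x_i=\psi_\varepsilon$ and
$$\frac{\partial E_i}{\partial z_i}=-\int_0^{\varepsilon_i}\varphi_i'\big((1+r)z_i\big)\,(1+r)\psi_{\varepsilon\varepsilon}(\theta,r)\,dr.$$
The factor $(1+r)\psi_{\varepsilon\varepsilon}$ is nonnegative, and its integral from $0$ to $\varepsilon_i$ is (9). Hence $|\partial E_i/\partial z_i|\le2\tau_i|\xi|$.

Let $\hat\varepsilon_v=F_v/Z_v-1$, so that $\dot x_i=z_i(\hat\varepsilon_{o_i}-\varepsilon_i)$. Joint convexity and (7) give
$$\psi_\varepsilon\cdot(\hat\varepsilon_{o_i}-\varepsilon_i)\le\psi(\theta_{o_i},\hat\varepsilon_{o_i})-\psi(\theta_{d_i},\varepsilon_i)-\frac{\tau_i}T\xi^2.$$
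At the origin, where $\theta_o=\hat\varepsilon_o=0$, the same inequality follows from homogeneity. Since $2|\xi||\dot z_i|-z_i\xi^2/T\le T\dot z_i^2/z_i$, we obtain
$$\dot E_i\le z_i\psi(\theta_{o_i},\hat\varepsilon_{o_i})-D_i+T\tau_i\frac{\dot z_i^2}{z_i}.\tag{10}$$

At a node $v\ne o,d$, the number $\hat\varepsilon_v$ is the average of the incoming $\varepsilon_j$ with weights $z_j/Z_v$. Jensen's inequality yields
$$\sum_{i:o_i=v}z_i\psi(\theta_v,\hat\varepsilon_v)\le\sum_{j:d_j=v}D_j.$$
Multiply (10) by $W_{o_i}$ and sum over links. The result is
$$\dot E\le-\sum_i(W_{o_i}-W_{d_i})D_i+ST\sum_i\tau_i\frac{\dot z_i^2}{z_i}.$$
The claim follows from (7) and (8). ∎

*Proof of Theorem IV.1.* Consider times large enough that $f(x),z\in J$. Let $\Phi=\sum_i\int_0^{z_i}c_i(w)\,dw$ be the Beckmann potential [11]. By (1), $\sum_p\dot y_p\ell_p(x)=-\mathcal I/\eta$. Therefore
$$\dot\Phi=-\frac{\mathcal I}\eta+\sum_i\dot z_i\big(c_i(z_i)-c_i(f_i)\big).$$
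Because $\theta_{d_i}\le1$,
$$D_i\ge\frac{(f_i-z_i)^2}{\max\{f_i,z_i\}}.\tag{11}$$
Together with (2), this gives
$$|c_i(z_i)-c_i(f_i)|\le s_i\frac{|f_i-z_i|}{\max\{f_i,z_i\}}\le s_i\sqrt{D_i/z_i}.$$
The Cauchy–Schwarz inequality and (8) now yield $\dot\Phi\le-\mathcal I/\eta+\sqrt{S\mathcal ID}$. By Lemma IV.2, the nonnegative function $V=\Phi+E/(2T)$ satisfies
$$\dot V\le-\Big(\frac1\eta-ST\Big)\mathcal I-\frac1{2T}\Big(\sqrt D-T\sqrt{S\mathcal I}\Big)^2.\tag{12}$$

Thus $\mathcal I$ and $D$ are integrable in time, and by (11) so is $\|f(x)-z\|^2$. The trajectory and its derivative are bounded. Hence $\mathcal I=\eta^2\sum_py_p(\bar\ell-\ell_p)^2$ and $\|f(x)-z\|^2$ are uniformly continuous, and both tend to zero.

At any limit point $(x',y')$ we therefore have $x'=\varphi(z')$, and all paths used by $y'$ have equal latency. If two limit points have the same support, then
$$0=\sum_p(y_p'-y_p'')\big(\ell_p(x')-\ell_p(x'')\big)=\sum_i(z_i'-z_i'')\big(c_i(z_i')-c_i(z_i'')\big).$$
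This forces $z'=z''$. There are finitely many supports, so the limit set of $x(t)$ is finite. It is also connected, so $x(t)$ converges. Proposition III.2 and Lemma II.2 complete the proof. ∎

**Corollary IV.3 (*Local form*).** Suppose that the Nash link flows $z^*$ are positive and $\eta S_*T_*<1$. If $(x,z)$ starts sufficiently close to $(x^*,z^*)$, then it stays close and converges to $(x^*,z^*)$. □

*Proof.* Choose a range containing $z^*$ in its interior with $\eta S_JT_J<1$. The function $V$ depends only on $(x,z)$, and it has a strict minimum at $(x^*,z^*)$ among nearby feasible pairs. By (12), its small sublevel sets around that point are invariant. Theorem IV.1 then applies. ∎

Slow imitation and shallow latencies both make the condition of Theorem IV.1 easier to meet. On acyclic networks with infinite capacities, neither of the lower thresholds in [1] is needed.

## V. SHARPNESS OF THE SPEED LIMIT

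An integrator with delayed feedback loses stability when gain times delay reaches $\pi/2$. One might therefore suspect that the constant $1$ is an artifact of the proof. The next theorem rules this out.

**Theorem V.1 (*The constant 1 is optimal*).** For every $\kappa>1$ there are an acyclic network with linear outflows and strongly monotone latencies, an interior Nash equilibrium $y^*$, and a rate $\eta$ such that:

1. $\eta S_*T_*=\eta S_{J^\infty}T_{J^\infty}=\kappa$;
2. the Jacobian of (1) at $(x^*,y^*)$ has an eigenvalue with positive real part;
3. for almost every initial state near $(x^*,y^*)$, the densities $x(t)$ do not converge. □

The network is a union of $qm$ link-disjoint paths from $o$ to $d$, called *lanes*. They are grouped into $q$ *highways* of $m$ lanes each. We take $\lambda=qm$ and $z_i^*=1$ on every link.

The highways are assembled from two kinds of blocks. Between consecutive blocks, the lanes of a highway pass through one node belonging to that highway alone.

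- A *segment* consists of $m$ parallel links, one for each lane of the highway.
- A *crossing* of highways $b$ and $b'$ is a street grid with nodes $(k,l)$, $1\le k,l\le m$. Lane $k$ of $b$ leaves the entry node of $b$, visits $(k,1),\dots,(k,m)$, and reaches the exit node of $b$. Lane $l$ of $b'$ similarly visits $(1,l),\dots,(m,l)$.

Given a solution of (5), call the mean of $\varepsilon_j$ over the links entering a node the *mismatch* at that node. The mismatch at $o$ is zero.

A large crossing nearly exchanges the mismatches of two highways. This is the principle of the countercurrent heat exchanger; see [14] for a related use of it with conditional expectations.

**Lemma V.2 (*Exchange at a crossing*).** Suppose $\tau_i=0$ on a crossing. It then maps the entry mismatches $(\hat\varepsilon_b,\hat\varepsilon_{b'})$ to the exit mismatches
$$(1-\sigma_m)(\hat\varepsilon_{b'},\hat\varepsilon_b)+\sigma_m(\hat\varepsilon_b,\hat\varepsilon_{b'}),\qquad 0\le\sigma_m=O(m^{-1/2}).\quad□$$

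*Proof.* By (5), each link carries the mismatch of its starting node. The exit mismatch of $b$ is thus an expectation over a backward random walk. The walk starts at $(k,m)$, with $k$ uniform, and decreases one coordinate at each step according to a fair coin.

The walk ends at the entry of $b$ exactly when its second coordinate reaches zero first. This requires at least $m$ successes in $m+k-1$ tosses. By Chebyshev's inequality, the probability is at most $2m/(m-k+1)^2$. Hence
$$\sigma_m\le\frac1m\sum_{j=1}^m\min\{1,2m/j^2\}=O(m^{-1/2}).$$
The two highways play symmetric roles. ∎

*Proof of Theorem V.1.*

*(Step 1: the graph.)* Index the highways cyclically, and let $(\Pi w)_b=w_{b+1}$. Write $\Pi$ as a product of $q-1$ transpositions, and call the corresponding sequence of crossings a *shifter*. When its response times vanish, a shifter acts on mismatches by a doubly stochastic matrix $\Pi_m$. By Lemma V.2, $\Pi_m\to\Pi$ as $m\to\infty$ with $q$ fixed.

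Starting at $o$, give each highway $q$ *slow* segments, with a shifter between consecutive layers of slow segments. Then add one *final* segment ending at $d$. Set $\tau_i=1/q$ on slow links and $\tau_i=\delta$ elsewhere. Set $s_i=1$ on final links and $s_i=\delta$ elsewhere.

Every path, whether or not it is a lane, contains exactly $q$ slow links and one final link. Thus $S_*,T_*\to1$ as $\delta\to0$.

*(Step 2: an unstable mode.)* First take $\delta=0$ and $\eta=\kappa$, and let the preferences be $y^{\rm lane}$, which puts unit flow on each lane. We seek a solution of (5) with $a_i=h_b$ on all links of highway $b$, where $\sum_bh_b=0$.

Put $\gamma=(1+\nu/q)^{-1}$. The vector of mismatches after the $k$th slow layer satisfies
$$\hat\varepsilon^{(k)}=\gamma\Big(\Pi_m\hat\varepsilon^{(k-1)}-\frac\nu qh\Big),\qquad\hat\varepsilon^{(0)}=0.$$
On the final links, $u$ is given by the zero-sum vector $h+\hat\varepsilon^{(q)}$. Since each link lies on exactly one lane, the equation $\nu a=-\eta Ku$ becomes $\nu h=-\kappa(h+\hat\varepsilon^{(q)})$. Equivalently,
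$$\Big[\Big(1+\frac\kappa\nu\Big)I-\frac\kappa q\sum_{k=0}^{q-1}\gamma^{k+1}\Pi_m^k\Big]h=0.\tag{13}$$

Let $\Omega=2\pi N$ for an integer $0<N<q$. On the zero-sum subspace, $\Pi$ has the eigenvalue $e^{\imath\Omega/q}$. With $\Pi$ in place of $\Pi_m$, the determinant of (13) on that subspace therefore has the factor
$$1+\frac\kappa\nu-\frac\kappa q\sum_{k=0}^{q-1}(1+\nu/q)^{-k-1}e^{\imath\Omega k/q}.\tag{14}$$
Substitute $\nu=\imath\Omega+w$. As $q\to\infty$, (14) converges locally uniformly on $\operatorname{Re}w>0$ to
$$1+\frac\kappa{\imath\Omega+w}-\kappa\int_0^1e^{-wt}\,dt.\tag{15}$$
As $N\to\infty$, (15) converges locally uniformly to $1-\kappa\int_0^1e^{-wt}dt$. This function increases from $1-\kappa<0$ to $1$ along the positive real axis, so it has a positive zero.

By Hurwitz's theorem, we can choose $N$, then $q$, and then $m$, so that (13) has a nonzero zero-sum solution with $\operatorname{Re}\nu>0$. None of the limiting functions or determinants vanishes identically, since each tends to $1$ as $w\to+\infty$.

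Let $y^{\rm mem}$ be the memoryless vector with unit link flows. Take $\delta\in(0,1)$ small, and set
$$y^*=(1-\delta)y^{\rm lane}+\delta y^{\rm mem},\qquad \eta=\kappa/(S_*T_*).$$
Then $y^*$ is interior. By Lemma III.3, the unstable mode persists.

*(Step 3: the link functions.)* Number the nodes by integers $n(v)$ in topological order. Define
$$f_i(x)=\frac x{\tau_i},\qquad c_i(w)=n(d_i)-n(o_i)+s_ic(w),\qquad c(w)=\frac{w-1}{1+2|w-1|}.$$
Beyond $w=(|\mathcal P|+1)\lambda$, replace $c$ by its tangent line. The latencies $\ell_i=c_i\circ f_i$ are then positive, $C^1$ and strongly monotone.

At unit link flows all paths have latency $n(d)-n(o)$, so $y^*$ is a Nash equilibrium. Since $c'(1)=1$, formula (3) returns the prescribed $\tau_i$ and $s_i$.

Now let $a<b$ lie in $J_i^\infty$, and put $L=b-a$. If $a\le1$, then
$$c(b)-c(a)\le \frac{L}{1+L}\le \frac Lb,$$
because the integral of $(1+2|w-1|)^{-2}$ over an interval of length $L$ is largest when the interval is centered at $1$. If $a>1$, then
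$$c(b)-c(a)=\frac{L}{(2a-1)(2b-1)}\le \frac Lb.$$
Thus (2) on $J^\infty$ agrees with (3). This proves claims 1 and 2.

*(Step 4: failure of convergence.)* We use the center-stable manifold theorem [15, Thm. III.7] in the following form. An equilibrium of a $C^1$ vector field with an eigenvalue of positive real part has an open neighborhood $U$ in which the states whose solutions stay in $U$ forever form a null set.

The time-$k$ maps of (1) are local diffeomorphisms. Hence the initial states whose solutions converge to a point of $U$ also form a null set.

Suppose $y(0)$ is sufficiently close to $y^*$ and $x(t)$ converges. By Proposition III.2, the trajectory converges to $(x^*,y')$ with $\mathrm{KL}(y^*\|y')\le\mathrm{KL}(y^*\|y(0))$. This limit lies in $U$, which proves claim 3. ∎

In this construction, an oscillation of preferences rotates through the highways. The crossings carry the flow mismatch around at the same pace. The contributions of all slow segments then add up in phase, where on separate highways they would largely cancel.

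## VI. STABILITY OF MEMORYLESS EQUILIBRIA

The preceding construction uses a preference for going straight through each junction. Without such correlations, the limit is higher.

**Theorem VI.1 (*The constant $\pi/2$*).**

1. Let $y^*$ be an interior memoryless Nash equilibrium with $\eta S_*T_*<\pi/2$. Then $(x^*,y^*)$ is Lyapunov stable. Every trajectory starting sufficiently near it, whether memoryless or not, converges exponentially to a Nash equilibrium.
2. For every $\kappa>\pi/2$, some network of two disjoint paths has an interior memoryless Nash equilibrium with $\eta S_*T_*=\kappa$ and an eigenvalue of positive real part. □

In this section $S=S_*$, $T=T_*$, and $\langle a,u\rangle=\sum_i\pi_is_i\bar a_iu_i$, with associated norm $\|\cdot\|_s$. The main estimate comes from a martingale along the random path.

**Lemma VI.2 (*Martingale estimate*).** Let $y^*$ be memoryless. Let $(u,a)$ solve (5) with $\nu\neq0$ and $\operatorname{Re}\nu\ge0$, and suppose that the function (6) satisfies $\mathbb E|h|^2=1$. Put $\gamma_i=(1+\nu\tau_i)^{-1}$.

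Suppose $\mu\in\mathbb C$ and $\rho\geq0$ satisfy $|1-\mu\Gamma|\le\rho$ whenever $\Gamma$ is the product of the $\gamma_i$ over an initial part of a path, possibly empty or complete. Then
$$\|a\|_s\le\sqrt S,\qquad\|u\|_s\le\sqrt S,\qquad\|u-a\|_s\le2\rho\sqrt S.\quad□$$

*Proof.* Write the random path as $(i_1,i_2,\dots)$, and stop all processes when it reaches $d$. Put $b_v=\mathbb E[h\mid p\text{ visits }v]$ and $g_i=a_i-b_{o_i}$. Since $b_v$ is the flow-weighted mean of $a_i$ over the links leaving $v$, the Markov property makes $(g_{i_k})$ a martingale difference sequence.

By (6), $h$ is a constant plus $\sum_{i\in p}w_i$ for some numbers $w_i$. Let $R_v$ be the expected sum of the $w_i$ from $v$ onward. The Markov property gives $g_i=w_i+R_{d_i}-R_{o_i}$. Summing along the path gives $\sum_kg_{i_k}=h$. Hence
$$\mathbb E\sum_k|g_{i_k}|^2=1.$$

Consider any adapted process with $X_0=0$ and $|X_k|\le|X_{k-1}+A_kg_{i_k}|$, where $A_k$ is determined by $i_1,\dots,i_{k-1}$ and $|A_k|\le M$. Then
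$$|X_k|^2-M^2\sum_{l\le k}|g_{i_l}|^2$$
is a supermartingale. Therefore $\mathbb E|X_\sigma|^2\le M^2$ for every stopping time $\sigma$.

Let $\sigma(r)$ be the first $k$ with $s_{i_1}+\dots+s_{i_k}>r$, or the last index if there is none. We obtain
$$\mathbb E\sum_ks_{i_k}|X_k|^2\le\int_0^S\mathbb E|X_{\sigma(r)}|^2\,dr\le SM^2.\tag{16}$$

Define $H_0=U_0=0$, $\Gamma_0=1$, and
$$H_k=H_{k-1}+g_{i_k},\qquad U_k=\gamma_{i_k}(U_{k-1}+g_{i_k}),\qquad\Gamma_k=\gamma_{i_k}\Gamma_{k-1}.$$
We also have $b_v=\sum_{j:d_j=v}\beta_ja_j$, so (5) gives
$$a_i=g_i+\sum_{j:d_j=o_i}\beta_ja_j,\qquad u_i=\gamma_i\Big(g_i+\sum_{j:d_j=o_i}\beta_ju_j\Big).$$
By the Markov property, the conditional means of $H$ and $U$ just after link $i$, given $i\in p$, obey these same recursions. They therefore equal $a_i$ and $u_i$.

Since $|\gamma_i|\le1$, inequality (16) applies to $H$ and $U$ with $M=1$. Jensen's inequality gives the first two bounds.

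Finally, $X_k=U_k-\mu\Gamma_kH_k$ satisfies
$$X_k=\gamma_{i_k}\big(X_{k-1}+(1-\mu\Gamma_{k-1})g_{i_k}\big).$$
Thus (16) applies to it with $M=\rho$. Since $|U_k-H_k|\le|X_k|+\rho|H_k|$, the inequalities of Jensen and Minkowski give the third bound. ∎

*Proof of Theorem VI.1.*

*(Claim 1.)* Put $\kappa=\eta ST$. Consider (4) on the invariant subspace where $a_i=\mathbb E[h\mid i\in p]$ for some $h$ of mean zero. We show that all its eigenvalues have negative real part when $\kappa<\pi/2$.

Zero is not an eigenvalue. Indeed, $\nu=0$ in (5) gives $u=a$ and $Ku=0$. The latter says that $\chi_u-\mathbb E\chi_u$ is orthogonal to every link indicator, and hence to itself. So $\chi_u$ is constant, and $\|a\|_s^2=\mathbb E[\bar h\chi_u]=0$.

Let $\nu\ne0$ be an eigenvalue with $\operatorname{Re}\nu\ge0$. The function (6) is nonzero, since otherwise $a=0$ and then $u=0$. Normalize it as in Lemma VI.2. Multiplying (6) by $\bar h$ and averaging gives
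$$\nu=-\eta\langle a,u\rangle.$$
Thus $\operatorname{Re}\langle a,u\rangle\le0$, and so $2\|a\|_s\|u\|_s\le\|u-a\|_s^2$. With $\alpha=|\nu|T/2>0$, Lemma VI.2 yields
$$2\alpha\le\kappa\min\{1,2\rho^2\}.\tag{17}$$

First take $\mu=1$. Since $|\gamma_i|\le1$ and $|1-\gamma_i|\le|\nu|\tau_i$, we may take $\rho=2\alpha$. Then (17) implies $1\le2\kappa^2$. Hence all eigenvalues have negative real part for small $\eta$. By continuity in $\eta$, it remains to exclude eigenvalues $\nu=\imath\omega$, $\omega>0$, when $\kappa<\pi/2$.

For such an eigenvalue, (17) gives $\alpha<\pi/4$. The derivative of $t\mapsto\log(1+\imath t)-\imath t/2$ has modulus $1/2$. Consequently
$$|\log(1+\imath t)-\imath t/2|\le t/2\qquad(t\ge0).$$
Apply this with $t=\omega\tau_i$ along an initial part of a path, where these numbers sum to at most $2\alpha$. By the triangle inequality,
$$\Gamma^{-1}=e^{\imath\alpha}e^{r+\imath\phi}\quad\text{with real }r,\phi\text{ and }r^2+\phi^2\le\alpha^2.$$
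It follows that
$$\log\frac{\cos\phi}{\cos\alpha}=\int_{|\phi|}^\alpha\tan t\,dt\ge\frac{\alpha^2-\phi^2}2\ge\frac{r^2}2\ge\log\cosh r.$$
For $\mu=e^{\imath\alpha}\cos\alpha$, we conclude that
$$|1-\mu\Gamma|^2-\sin^2\alpha=2e^{-r}\cos\alpha\,(\cos\alpha\cosh r-\cos\phi)\le0.$$
We may therefore use $\rho=\sin\alpha$ in (17). Convexity of $1-\cos t$ on $[0,\pi/2]$ gives
$$2\alpha\le\kappa(1-\cos2\alpha)\le\kappa\,\frac{4\alpha}\pi.$$
This contradicts $\kappa<\pi/2$.

To pass to the nonlinear system, let $\zeta=(x-x^*,z-z^*)$. Near $(x^*,y^*)$, the vector field (1) is $C^1$ and vanishes on the affine set $\zeta=0$. Hence, as $(x,y)\to(x^*,y^*)$,
$$\dot\zeta=B\zeta+o(1)\|\zeta\|,\qquad\|\dot y\|=O(\|\zeta\|),$$
where $B$ is the stable operator just analyzed, in rescaled coordinates.

A quadratic Lyapunov function shows that $\zeta$ decays exponentially while the state remains in a small neighborhood. During that time $y$ moves by $O(\|\zeta(0)\|)$. A trajectory starting sufficiently close therefore never leaves the neighborhood, and it converges exponentially. Its limit is a Nash equilibrium by Proposition III.2.

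*(Claim 2.)* Take two disjoint paths of $q$ links each, with unit flows and $\tau_i=1/q$. Set $s_i=1$ on the two last links and $s_i=\delta$ elsewhere. Every interior $y$ is memoryless.

For $\delta=0$, $\eta=\kappa$, and $a=\pm1$ on the two paths, (5) reduces to
$$\nu+\kappa(1+\nu/q)^{-q}=0.$$
As $q\to\infty$, the left side converges locally uniformly to $\nu+\kappa e^{-\nu}$. This limit vanishes at $\nu=-\omega\cot\omega+\imath\omega$ when $\kappa=\omega e^{-\omega\cot\omega}/\sin\omega$. For $\omega\in(\pi/2,\pi)$ these roots have positive real part, and every $\kappa>\pi/2$ occurs.

Choose $q$ by Hurwitz's theorem. Then take $\delta>0$ small and $\eta=\kappa/(S_*T_*)$, and apply Lemma III.3. The link functions from Step 3 of Theorem V.1 realize these parameters. ∎

**Corollary VI.3 (*Link data do not determine stability*).** There are a network and an imitation rate with two interior Nash equilibria that have identical densities, flows and latencies on every link. One is Lyapunov stable and the other is unstable. □

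*Proof.* Apply Theorem V.1 with $1<\kappa<\pi/2$. Its equilibrium $y^*$ is unstable. The equilibrium $y^{\rm mem}$ has the same link flows and is stable by Theorem VI.1. ∎

**Example VI.4 (*The five-link network of [1]*).** In the synthetic example of [1], $f_i(x_i)=x_i/2$ and the latencies are linear. The longest path has three links, so $T_*=6$. Each path has equilibrium latency $14/5$, so $S_*=14/5$. Link flows determine path flows in that network, and hence the equilibrium is memoryless.

Theorem VI.1 guarantees local stability for $\eta<5\pi/168$. The simulation in [1] still converges at $\eta=1$, which suggests how conservative a bound valid for all networks can be on a small one. □

## VII. CONCLUSIONS

On acyclic networks with increasing outflows and latencies, $\eta ST<1$ on the operating range guarantees convergence to a Nash equilibrium. No larger constant has this property. For local stability of interior memoryless equilibria, the optimal constant is $\pi/2$. The gap is caused by correlations between successive route choices, which equilibrium measurements on links cannot reveal.

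We have not treated the boundary cases, networks with cycles, or congested regimes in which outflow decreases with density. The optimal *global* constant for memoryless initial preferences also remains open. Theorem IV.1 shows that it is at least $1$.
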